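\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\PF}{\mathcal{P}_{\mathrm{F}}}
\newcommand{\PB}{\mathcal{P}_{\mathrm{B}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}

\title{GFlowNets as Soft RL by One Telescoping Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generative flow network (GFlowNet) with a fixed backward policy solves an entropy-regularized reinforcement learning (RL) problem: its forward policy is the optimal policy, and its log-flows are the optimal values. We give a short proof of this theorem of Tiapkin, Morozov, Naumov and Vetrov directly from the definitions. The proof consists of one telescoping sum and the inequality $\log u\le u-1$. It uses no Bellman optimality equations, no induction over the graph, and no comparison of trajectory distributions. Existence, uniqueness and the optimal values are all read from one identity. With brief additions, the argument also covers zero rewards and graphs with cycles.
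\end{abstract}

\section{INTRODUCTION}

Generative flow networks (GFlowNets, \citealp{bengio2021}) draw a discrete object with probability proportional to its reward. They build the object step by step along a directed acyclic graph, and the rule for choosing the next step is called the forward policy. Many forward policies produce the right distribution. One of them is singled out by fixing a backward policy, which says how to take objects apart.

Entropy-regularized RL, or soft RL, also produces stochastic policies. \citet{bengio2021} related the two subjects when the graph is a tree. \citet[Theorem~1]{tiapkin2024} did so for every acyclic graph: if each step pays the logarithm of its backward probability, then the soft-optimal policy is the forward policy, and the optimal values are the logarithms of the flows. The proofs that we know pass either through soft dynamic programming or through a divergence between distributions on paths.

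\emph{We show that neither is needed. After a telescoping sum is removed, every remaining term of the objective is maximized by the same policy, so there is nothing left to plan.}

This note contains:
\begin{itemize}
\item a self-contained proof of the full theorem, in which the existence of an optimal policy is a conclusion (Section~\ref{sec:proof});
\item the same proof for rewards and backward probabilities that may vanish, and for the non-acyclic theorem of \citet{morozov2025} (Section~\ref{sec:ext}).
\end{itemize}
The telescoping device is classical reward shaping \citep{ng1999}. Our contribution is the short route to the theorem; Section~\ref{sec:prior} compares it with earlier arguments.

\section{BACKGROUND}\label{sec:background}

This section fixes the definitions and verifies every fact that the proof uses.

\subsection{Generative Flow Networks}

\paragraph{Graph and Backward Policy}
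Let $(\cS,\cE)$ be a finite directed acyclic graph in which $s_0$ is the only state without parents. The states without children are called terminal and form the set $\cX$. We are given a reward $\cR$ on $\cX$ with total mass $Z=\sum_x\cR(x)$, and a backward policy, that is, a distribution $\PB(\cdot|s')$ on the parents of each $s'\ne s_0$. Until Section~\ref{sec:ext} we take $\cR$ and $\PB$ positive. This is the condition for the RL rewards below to be bounded, as \citet{tiapkin2024} require.

\paragraph{Flows and Forward Policy}
The Markovian flow defined by $\PB$ and $\cR$ gives a trajectory $\tau=(s_0\to\dots\to s_n)$ with $s_n\in\cX$ the weight
\[
\cF(\tau)=\cR(s_n)\prod_{t=1}^{n}\PB(s_{t-1}|s_t).
\]
The flows $\cF(s)$ and $\cF(s\to s')$ are the total weights of the trajectories through a state and through an edge. They are positive, since every state and edge lies on a trajectory. The forward policy is
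\begin{equation}\label{eq:pf}
\PF(s'|s)=\cF(s\to s')/\cF(s).
\end{equation}
It sums to one over $s'$ because a trajectory through $s\notin\cX$ leaves $s$ by exactly one edge.

By definition, $\cF(\tau)/Z$ is the probability that $\tau$ is traced by the \emph{backward walk}, which starts at $x$ with probability $\cR(x)/Z$ and follows $\PB$ until it reaches $s_0$. This walk crosses the edge $s\to s'$ exactly when it visits $s'$ and then picks $s$. It visits a terminal state only by starting there. Hence
\begin{equation}\label{eq:pb}
\cF(s\to s')=\cF(s')\,\PB(s|s'),\qquad \cF(x)=\cR(x)\quad(x\in\cX).
\end{equation}

\subsection{Soft Reinforcement Learning}

\paragraph{Values}
We consider deterministic Markov decision processes (MDPs), so an action is a choice of the next state. The discount factor and the entropy coefficient both equal $1$. A policy $\pi$ assigns to each state $s$ a distribution $\pi(s)=\pi(\cdot|s)$ on its possible next states. Write $\E^\pi_s$ for the expectation over runs with $S_0=s$ and $S_{t+1}\sim\pi(S_t)$, and $\cH$ for Shannon entropy. The values of $\pi$ are
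\begin{equation}\label{eq:value}
V^\pi(s)=\E^\pi_s\sum_{t\ge0}\big[r(S_t,S_{t+1})+\cH(\pi(S_t))\big],
\qquad Q^\pi(s,s')=r(s,s')+V^\pi(s').
\end{equation}
Their suprema over $\pi$ are $V^\star$ and $Q^\star$. A policy is \emph{optimal} if $V^\pi=V^\star$ at every state, in which case also $Q^\pi=Q^\star$.

\paragraph{Gibbs' Inequality}
Let $p,q$ be distributions on a finite set, with $q$ positive on the support of $p$. Since $\log u\le u-1$,
\begin{equation}\label{eq:gibbs}
-\KL(p\,\|\,q):=\E_{i\sim p}[\log q_i]+\cH(p)
=\sum_{p_i>0}p_i\log\frac{q_i}{p_i}\le\sum_{p_i>0}(q_i-p_i)\le0 .
\end{equation}
The first inequality is strict unless $q_i=p_i$ on the support of $p$. So $\KL(p\,\|\,q)=0$ if and only if $p=q$.

\section{GFLOWNETS AS SOFT RL BY TELESCOPING}

In this section we review the existing arguments, prove the theorem, and then relax its assumptions.

\subsection{Prior Work}\label{sec:prior}

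\citet{tiapkin2024} take the soft Bellman optimality equations and the softmax form of the optimal policy from \citet{haarnoja2017}. They then solve these equations by induction along a topological order. The induction is short, but all of the optimization lies in the imported result, which needs Gibbs' inequality and a dynamic programming or policy improvement argument on top of it. \citet{mohammadpour2024} also use the soft Bellman equations, with a reward corrected by path counts. \citet{deleu2024} allow more general reward corrections and identify the terminal distribution, starting from the known exponential form of the optimal trajectory distribution.

A second approach compares distributions on paths. \citet[Proposition~1]{tiapkin2024} write $V^\pi(s_0)$ as $\log Z$ minus a trajectory divergence. \citet[Theorem~3.13]{morozov2025} build a proof for graphs with cycles on this formula, using a unique forward factorization of the backward trajectory distribution (their Proposition~3.8) and a further lemma (their Lemma~A.1). The shortest earlier route that we know, and the closest to ours, is through \citet[Section~2.2 and Theorem~3.1]{niu2026}, who follow \citet{niu2024}. For graded graphs and positive policies, they write $V^\pi(s)$ as $\log\cF(s)$ minus a divergence between distributions on the continuations of $s$. To obtain the theorem this way, one computes the conditional distribution of the continuation under the backward walk, shows that $\PF$ generates it, and passes from equality of path distributions back to equality of policies. Our proof has none of these three steps. Once the first two are done, the chain rule turns their formula into \eqref{eq:gap} below.

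The idea that we use comes from RL. Adding a potential difference to the rewards preserves optimal policies \citep{ng1999}. A reward equal to a log-policy plus a potential difference makes that policy soft-optimal: see \citet{nachum2017}, and \citet[Theorem~1 and Section~4]{cao2021}, who derive this from the soft Bellman equations. \citet{deleu2024} match this consistency condition with the balance conditions of GFlowNets. Identity \eqref{eq:gap} has the form of the soft suboptimality lemma of \citet[Lemma~26]{mei2020}, which concerns a policy already known to be optimal. Related performance difference formulas for GFlowNets appear in \citet{niu2024} and \citet{zykova2026}. We obtain the identity first and deduce optimality from it. None of the results in this subsection is assumed below.

\subsection{Direct Proof of the Reduction}\label{sec:proof}

The MDP of \citet{tiapkin2024} moves along the edges of the graph. From a terminal state it moves to an extra state $s_f$, where it stays forever. Its rewards are
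\begin{equation}\label{eq:reward}
r(s,s')=\log\PB(s|s')\ \text{ on }\cE,\qquad
r(x,s_f)=\log\cR(x)\ \text{ for }x\in\cX,\qquad r(s_f,s_f)=0.
\end{equation}
We extend the notation to the forced moves by setting $\cF(x\to s_f)=\cR(x)$ and $\cF(s_f)=\cF(s_f\to s_f)=1$. Then \eqref{eq:pf} gives these moves probability one, so $\PF$ is a policy of the MDP.

\begin{theorem}[\citealp{tiapkin2024}]\label{thm:main}
The forward policy $\PF$ is the unique optimal policy. Moreover, $V^\star(s)=\log\cF(s)$ for every state and $Q^\star(s,s')=\log\cF(s\to s')$ for every edge.
\end{theorem}

\begin{proof}
By \eqref{eq:pb} and \eqref{eq:pf}, every transition satisfies
\begin{equation}\label{eq:shape}
r(s,s')=\log\frac{\cF(s\to s')}{\cF(s')}=\log\PF(s'|s)+\log\cF(s)-\log\cF(s').
\end{equation}
Substitute this into \eqref{eq:value}. Every run is absorbed at $s_f$ within $|\cS|$ steps and $\log\cF(s_f)=0$, so the sum is finite and the flow terms telescope to $\log\cF(s)$. Averaging each remaining term over $S_{t+1}\sim\pi(S_t)$ gives
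\begin{align}
V^\pi(s)&=\log\cF(s)+\E^\pi_s\sum_{t\ge0}\big[\log\PF(S_{t+1}|S_t)+\cH(\pi(S_t))\big]\notag\\
&=\log\cF(s)-\E^\pi_s\sum_{t\ge0}\KL\big(\pi(S_t)\,\|\,\PF(S_t)\big).\label{eq:gap}
\end{align}
By \eqref{eq:gibbs} the divergences are nonnegative, and they all vanish for $\pi=\PF$. Thus $\PF$ is optimal and $V^\star=\log\cF$. If $\pi(s)\ne\PF(s)$ at some state $s$, then the term $t=0$ is positive, so $\pi$ is not optimal. Finally, $Q^\star(s,s')=r(s,s')+\log\cF(s')=\log\cF(s\to s')$ by \eqref{eq:shape}.
\end{proof}

\noindent\textbf{Intuition.}
The backward and forward probabilities of an edge have the same numerator. One divides the edge flow by the flow at its head, the other by the flow at its tail. Along a path, passing from one to the other shifts the denominators by one place, and the terminal reward cancels the last of them. So the agent in effect receives $\log\cF(s)$ at the start, and then pays at each state for departing from $\PF$. Following $\PF$ costs nothing anywhere.

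\begin{remark}
Memory does not help the agent. If the next state is drawn from a distribution $\pi_t$ that depends on the whole past, conditioning on that past gives \eqref{eq:gap} with $\pi_t$ in place of $\pi(S_t)$. Hence $\PF$ is also optimal among history-dependent policies.
\end{remark}

\begin{remark}
The inputs of the earlier proofs now follow as consequences. By Theorem~\ref{thm:main}, the relation $\cF(s)=\sum_{s'}\cF(s\to s')$ is the soft Bellman equation $V^\star(s)=\log\sum_{s'}e^{Q^\star(s,s')}$, and \eqref{eq:pf} is the softmax formula. Summing \eqref{eq:shape} along a trajectory, with $\cF(s_0)=Z$, gives the trajectory balance identity $\cF(\tau)=Z\prod_t\PF(s_t|s_{t-1})$ of \citet{malkin2022}. In particular, the optimal policy started at $s_0$ generates $x$ with probability $\cR(x)/Z$.
\end{remark}

\subsection{Zeros and Cycles}\label{sec:ext}

\paragraph{Vanishing Rewards}
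GFlowNet rewards are often only assumed nonnegative. Allow zeros in $\cR$ and $\PB$, with $Z>0$. We set $\log0=-\infty$, and runs of probability zero contribute nothing to expectations. Now \eqref{eq:pf} defines $\PF(s)$ only where $\cF(s)>0$.

\begin{proposition}\label{prop:zeros}
In this setting $V^\star(s)=\log\cF(s)$ and $Q^\star(s,s')=\log\cF(s\to s')$ still hold for all states and edges. A policy is optimal if and only if it agrees with $\PF$ at every state of positive flow.
\end{proposition}

The only new point is that a run through an edge of zero flow has return $-\infty$. Appendix~\ref{app:zeros} has the details.

\paragraph{Non-Acyclic Graphs}
The setting of \citet{morozov2025} is a finite directed graph on $\cS\cup\{s_f\}$ in which $s_0$ has no parents, $s_f$ has no children, and every state is reachable from $s_0$ and can reach $s_f$. Here $\cX$ is the set of parents of $s_f$, and these states may have other children too. Both $\cR$ and $\PB$ are positive. The flow of a state or edge within $\cS$ is $Z$ times the expected number of visits to it by the backward walk. We add the loop at $s_f$ and keep \eqref{eq:pf}, \eqref{eq:reward} and our conventions for flows at $s_f$. Since a run may never terminate, $V^\pi(s)$ means the limit of the expected sum of the first $N$ terms in \eqref{eq:value}.

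\begin{proposition}[cf.\ \citealp{morozov2025}, Theorem~3.13]\label{prop:cycles}
In this setting the limit exists in $[-\infty,\infty)$ for every policy and is given by \eqref{eq:gap}. All conclusions of Theorem~\ref{thm:main} hold.
\end{proposition}

The only new point is that a policy which may fail to terminate has infinite expected total divergence. Appendix~\ref{app:cycles} has the details.

\section{CONCLUSION}

The reward that turns a GFlowNet into a soft RL problem equals $\log\PF$ plus a difference of log-flows. This observation and Gibbs' inequality give the optimal policy, its uniqueness, and both optimal value functions. In the optimization argument, acyclicity serves only to end the telescoping sum, which is why the proof carries over to graphs with cycles. On infinite state spaces the boundary term of that sum would need additional control, and we have not pursued this.

\appendix

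\section{PROOFS OF THE EXTENSIONS}

The proof of Theorem~\ref{thm:main} does not depend on this appendix.

\subsection{Proof of Proposition~\ref{prop:zeros}}\label{app:zeros}

The arguments of Section~\ref{sec:background} still give
\begin{equation}\label{eq:local}
\cF(s\to s')=e^{r(s,s')}\cF(s'),\qquad \cF(s)=\sum_{s'}\cF(s\to s').
\end{equation}
Call a transition \emph{null} if its flow is zero. The loop at $s_f$ is not null, so a run that contains a null transition has a last one, say $u\to u'$. The next transition is not null, so $\cF(u')>0$, and \eqref{eq:local} forces $r(u,u')=-\infty$. Rewards and entropies are bounded above. Therefore $V^\pi(s)=-\infty$ whenever $\pi$, started at $s$, uses a null transition with positive probability.

If $\cF(s)=0$, then every transition from $s$ is null, so $V^\pi(s)=-\infty=\log\cF(s)$ for all $\pi$.

Now let $\cF(s)>0$. Either $V^\pi(s)=-\infty$, or $\pi$ almost surely avoids null transitions from $s$. In the second case all logarithms in \eqref{eq:shape} are finite along the run, and \eqref{eq:gap} follows as before. In both cases $V^\pi(s)\le\log\cF(s)$, and the inequality is strict if $\pi(s)\ne\PF(s)$. A transition that is not null leads to a state of positive flow. So a policy that agrees with $\PF$ at all such states avoids null transitions from $s$, and attains $\log\cF(s)$ by \eqref{eq:gap}.

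This identifies $V^\star$ and the optimal policies. The formula for $Q^\star$ follows from the first identity in \eqref{eq:local}. \qed

\subsection{Proof of Proposition~\ref{prop:cycles}}\label{app:cycles}

From any state, the backward walk reaches $s_0$ within $|\cS|$ steps with probability bounded away from zero. Its expected length is therefore finite, and so are the flows. They are positive because every edge lies on a walk from $s_0$ to $s_f$. At each visit to $s'$ the backward walk picks $s$ with probability $\PB(s|s')$. When the walk is read forwards with $s_f$ appended, each visit to $s\in\cS$ is followed by exactly one edge. These two facts and the conventions at $s_f$ give \eqref{eq:local}. Hence $\PF$ is a policy and \eqref{eq:shape} holds.

By telescoping, the first $N$ terms of \eqref{eq:value} have expected sum
\[
\log\cF(s)-\E^\pi_s\log\cF(S_N)-\E^\pi_s\sum_{t<N}\KL\big(\pi(S_t)\,\|\,\PF(S_t)\big).
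\]
The middle term is bounded uniformly in $N$. If the run reaches $s_f$ almost surely, this term tends to zero, and monotone convergence gives \eqref{eq:gap}.

Otherwise the finite Markov chain $(S_t)$ enters, with positive probability, a closed recurrent class $C$ that does not contain $s_f$. Since $s_f$ is reachable in the graph, some edge $u\to u'$ leaves $C$, and $\pi(u'|u)=0<\PF(u'|u)$. The divergence at $u$ is thus positive, and a run that enters $C$ almost surely visits $u$ infinitely often. The expected sum of divergences tends to infinity, so \eqref{eq:gap} holds with both sides equal to $-\infty$.

The part of the proof of Theorem~\ref{thm:main} that follows \eqref{eq:gap} now applies unchanged. \qed

\end{document}
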